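\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R_n}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\sc\Large Analysis of a Random Forests Model\\ under an Arbitrary Design}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent For the centered random forest with uniform inputs and $S$ strong features, Biau proved the rate $n^{-0.75/(S\log 2+0.75)}$, and Klusowski found the correct exponent $\alpha_S\approx 1/(1+S\log 2)$. We determine the worst-case risk of this forest over Lipschitz functions for \emph{every} input distribution, within a factor $\log^2 n$. The distribution-free rate is exactly $n^{-\alpha_S}$. If the strong features lie on a set of dimension $m<S$, the rate is polynomially faster. We compute its sharp exponent, which exceeds $1/(1+0.83m)$ however large $S$ is. Redundant features can also reduce the bias: even for uniform inputs, appending one suitable column raises the exponent above $\alpha_S$. Finally, a second sample yields these rates without prior knowledge of the strong features, at an additive cost of order $(\log d)/n$ in ambient dimension $d$.
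\end{abstract}

\section{Introduction}
\subsection{Random forests}

A random forest (Breiman \cite{Bre01}) predicts by averaging many randomized regression trees. Much of its theory has been developed on the centered model of Breiman \cite{Bre04}, in which each cell is halved along a random coordinate. The main result of Biau \cite[Theorem 2.2 and Corollary 2.1]{Biau} concerns a Lipschitz regression function of $S$ strong coordinates among $d$. If the input is uniform on $[0,1]^d$ and each strong coordinate is cut with probability $(1+\mathrm o(1/\log n))/S$, the mean squared error is $\mathcal O(n^{-0.75/(S\log 2+0.75)})$. For the same design, Klusowski \cite{Klu} improved this to
\begin{equation}\label{klu}
\mathcal O\Big(\big(n(\log n)^{(S-1)/2}\big)^{-\alpha_S}\Big),\qquad
\alpha_S=\frac{2\log(1-\frac1{2S})}{2\log(1-\frac1{2S})-\log 2},
\end{equation}
and showed that the exponent is sharp. Related bias calculations are due to Arlot and Genuer \cite{AG}, and Neumeyer et al.~\cite{NRT} treat densities bounded away from zero and infinity. For classification with purely random trees, see Biau et al.~\cite{BDL} and Gao and Zhou \cite{GZ}.
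\medskip

A second line of work changes the trees. The minimax Lipschitz rate is attained by Mondrian forests (Mourtada et al.~\cite{MGS}) and by trees whose cells are forced to stay well shaped \cite{ZJB,NRT,BPS}. Rates governed by an intrinsic dimension are known for penalized dyadic trees (Scott and Nowak \cite{SN}), random projection trees (Kpotufe and Dasgupta \cite{KD}) and random tessellation forests (O'Reilly and Tran \cite{OT}). These results do not cover the centered forest, whose error is driven by its very elongated cells.
\medskip

In this paper we keep the algorithm and remove the assumption on the design, a problem left open in \cite[Remark 5]{Biau}. Uniformity excludes all dependence between features, and dependence turns out to change the exponent. For example, with twenty strong features lying on a surface, the exponents of \cite{Biau} and \cite{Klu} would read $0.051$ and $0.068$. We prove that the worst-case exponent is $0.384$, and that it is $0.460$ when the surface is a generic plane.

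\subsection{The model}

Let $\mathcal D_n=\{(\bX_i,Y_i):1\le i\le n\}$, $n\ge2$, consist of independent copies of a pair $(\bX,Y)\in[0,1]^d\times\mathbb R$, and let $r(\bx)=\E[Y|\bX=\bx]$. The law $\mu$ of $\bX$, called the design, is arbitrary.

Fix a depth $\ell\ge1$ (this is $\lceil\log_2k_n\rceil$ in \cite{Biau}) and a probability vector $p=(p_1,\dots,p_d)$. Both may depend on $n$. Starting from $[0,1]^d$, a tree is grown by applying $\ell$ times the following rule to all current cells.
\begin{enumerate}
\item Draw a coordinate from $p$, independently of the data and of the other draws.
\item Halve the cell along this coordinate.
\end{enumerate}
Intervals are closed on the left and open on the right, except at the endpoint $1$. A tree predicts the mean response in the leaf containing $\bx$, or $0$ if that leaf is empty. The forest $\bar r_n(\bx)$ is the expectation of this prediction over the draws.
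\medskip

Let $\cS\subset\{1,\dots,d\}$ be a set of $S\ge2$ strong coordinates, the others being weak. We write $\|\bx\|_J$ for the Euclidean norm of $\bx_J=(x^{(j)})_{j\in J}$. Given $L,B,\sigma>0$, let $\mathcal F(\mu)$ be the class of laws of $(\bX,Y)$ such that $\bX\sim\mu$ and
$$|r(\bx)-r(\by)|\le L\|\bx-\by\|_{\cS},\qquad |r|\le B,\qquad \mathbb V[Y|\bX]\le\sigma^2.$$
Apart from the design, these are the assumptions of \cite{Biau}. We set
$$\cR(\mu)=\sup_{\mathcal F(\mu)}\E[\bar r_n(\bX)-r(\bX)]^2,\qquad \xi=\max_{j\in\cS}|Sp_j-1|.$$
The condition on $p$ in \cite[Corollary 2.1]{Biau} is $\xi\log n\to0$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $S,L,B,\sigma$, which may change from line to line.
\medskip

Section 2 contains the risk bounds. Section 3 removes the assumption on $p$ and lists what remains open. Section 4 tabulates the exponents, and the proofs are gathered in Section 5.

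\section{Asymptotic analysis}

For $k\in\mathbb N^d$, let $\mathcal P_k$ be the dyadic grid with sides $2^{-k_1},\dots,2^{-k_d}$, and let $A_k(\bx)$ be its cell containing $\bx$. The leaf containing $\bx$ is distributed as $A_K(\bx)$, where $K$ is multinomial with parameters $\ell$ and $p$. Take $K$ and a copy $K'$ independent of each other and of all the data, and write $A=A_K(\bX)$, $A'=A_{K'}(\bX)$. For $\mu$-almost all $\bx$, define
$$w_k(\bx)=\frac1{\mu(A_k(\bx))}\int_{A_k(\bx)}\|\by-\bx\|_{\cS}\,\mu(\mathrm d\by).$$
The following quantities account for the bias, the variance and the empty leaves:
\begin{gather*}
\cB=\int\big(\E\,w_K(\bx)\big)^2\mu(\mathrm d\bx),\qquad
\cV=\E\left[\frac{n\mu(A\cap A')}{(1+n\mu(A))(1+n\mu(A'))}\right],\\
\cE=\E\big[(1-\mu(A\cup A'))^n\big].
\end{gather*}

\begin{pro}\label{upper}
For all $d$, $\mu$, $p$, $\ell$ and $n$,
$$\cR(\mu)\le4L^2\cB+6(\sigma^2+2SL^2)\cV+2B^2\cE.$$
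\end{pro}

\begin{pro}\label{lower}
For all $d$, $\mu$, $p$, $\ell$ and $n$,
$$\cR(\mu)\ge\sigma^2\cV+B^2\cE\qquad\mbox{and}\qquad\cR(\mu)\ge\frac{c\,\cB}{\log^2n}.$$
\end{pro}

Thus $\cB+\cV+\cE$ gives the risk of each individual design within a factor of order $\log^2n$. For the uniform design, inserting the estimate of $\E\mu(A\cap A')$ from \cite{Klu} into Proposition \ref{upper} recovers (\ref{klu}).
\medskip

We now turn to rates. For real numbers $0<m\le S$ and $D\ge1$, let $\mathcal M(m,D)$ be the set of designs for which, for every integer $i\ge0$, the law of $\bX_{\cS}$ gives positive mass to at most $D2^{mi}$ dyadic cubes of side $2^{-i}$. \emph{Every design belongs to $\mathcal M(S,1)$.} If $\bX_{\cS}$ is a Lipschitz function of $m$ bounded latent variables, then $\mu\in\mathcal M(m,D)$ for some $D$. Nothing is required of the weak coordinates. Put
\begin{gather*}
\Lambda(u)=\log\left(1+\frac{\lfloor m\rfloor(2^u-1)+2^{u(m-\lfloor m\rfloor)}-1}{S}\right),\\
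\Phi(b)=\max_{0\le u\le1/2}\frac{2ub}{b+\Lambda(u)}\quad(b>0),
\end{gather*}
and
$$\beta=-\log\Big(1-\frac1{2S}\Big),\qquad\alpha(m,S)=\Phi(\beta).$$
Our main theorem is the following.

\begin{theo}\label{main}
Let $0<m\le S$, $D\ge1$ and $\alpha=\alpha(m,S)$.
\begin{enumerate}
\item[$(i)$] For all $d,p,\ell,n$, all $\mu\in\mathcal M(m,D)$ and all $u\in[0,1/2]$,
$$\cR(\mu)\le Ce^{6\xi\ell}\left[e^{-2\beta\ell}+(D/n)^{2u}e^{2\Lambda(u)\ell}\right].$$
In particular, if $\xi\log n$ is bounded and $\ell=\lceil\alpha\log n/(2\beta)\rceil$, then, uniformly in $d$,
$$\sup_{\mu\in\mathcal M(m,D)}\cR(\mu)=\mathcal O(n^{-\alpha}).$$
\item[$(ii)$] For every choice of $p$ and $\ell$,
$$\sup_{\mu\in\mathcal M(m,D)}\cR(\mu)\ge c\,n^{-\alpha}(\log n)^{-2d},$$
where $c$ also depends on $m$ and $d$.
\end{enumerate}
\end{theo}

For $m=S$ we have $\Lambda(u)=u\log2$, so that $\alpha(S,S)=\alpha_S$. Since $\Lambda(u)$ increases strictly with $m$ when $u>0$, we have $\alpha(m,S)>\alpha_S$ for all $m<S$. Moreover, $\beta\ge1/(2S)$ and, by convexity of the exponential,
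\begin{equation}\label{Lam}
\Lambda(u)\le(2^u-1)\,m/S.
\end{equation}
The choice $u=1/2$ therefore gives
$$\alpha(m,S)\ge\frac1{1+2(\sqrt2-1)m}>\frac1{1+0.83\,m}.$$
The exponent of \cite{Biau} is about $1/(1+0.92\,S)$. Thus the number of strong features is replaced by their intrinsic dimension, although the cuts remain parallel to the axes and ignore the data.
\medskip

{\bf Remark 1}\quad One may always take $\cS=\{1,\dots,d\}$. Hence, if $\bX$ itself has dimension $m$, the untuned forest $p_j=1/d$, grown to a suitable depth, converges faster than $n^{-1/(1+0.83m)}$. The constant then depends on $d$, but this exponent does not.\fin

{\bf Remark 2}\quad In \cite{Biau,Klu}, aggregation gains a logarithmic factor in the variance. Here its effect is larger. If $\mathcal N_k$ is the number of cells of $\mathcal P_k$ with positive mass, the usual variance bound for one tree is of order $\E\mathcal N_K/n$, whereas $\cV\le(\E\sqrt{\mathcal N_K})^2/n$. For $\xi=0$ and $\bX_{\cS}$ uniform on an $m$-dimensional face, the two numerators are $(1+m/S)^\ell$ and $(1+(\sqrt2-1)m/S)^{2\ell}$. For $m<S$, their ratio is a power of the number of leaves.\fin

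When $m=S$, the upper bound in Theorem \ref{main} combines the bias argument of \cite{Klu} with the classical treatment of histograms \cite[Chapter 4]{GKKW}. It lacks the logarithmic gain of (\ref{klu}). The next result shows that no such gain is possible in general, in either term.

\begin{theo}\label{exact}
If $\xi=0$, then for all $d$, $\ell$ and $n$,
$$c\le\frac{\sup_\mu\cR(\mu)}{(1-\frac1{2S})^{2\ell}+\min(1,2^\ell/n)}\le C,$$
the supremum being over all designs. Consequently, $\min_\ell\sup_\mu\cR(\mu)$ is of exact order $n^{-\alpha_S}$.
\end{theo}

The designs used in Theorem \ref{main}$(ii)$ are aligned with the axes. For other designs, a cut along one feature can make up for a missing cut along another. Let $m\in\{1,\dots,S\}$. We say that $\mu$ is \emph{in general position of dimension $m$} if there is a constant $H$ such that, for every $J\subset\cS$ of size $m$, the vector $\bX_J$ has a density and
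$$\|\bx-\by\|_{\cS}\le H\|\bx-\by\|_J\quad\mbox{for all $\bx,\by$ in the support of }\mu.$$
An example is the factor model $\bX_{\cS}=\mathbf a+F\mathbf Z$, where $\mathbf Z\in\mathbb R^m$ has a density and no $m\times m$ minor of $F$ vanishes. With $R=S-m+1$, set
$$\beta^\star=-\log\Big(1-\frac RS\big(1-2^{-1/R}\big)\Big)\ge\beta,\qquad\alpha^\star(m,S)=\Phi(\beta^\star).$$

\begin{theo}\label{generic}
Let $\mu$ be in general position of dimension $m$, and let $\alpha^\star=\alpha^\star(m,S)$.
\begin{enumerate}
\item[$(i)$] If $\xi\log n$ is bounded and $\ell=\lceil\alpha^\star\log n/(2\beta^\star)\rceil$, then $\cR(\mu)=\mathcal O(n^{-\alpha^\star})$. The constant is free of $d$ and depends on $\mu$ only through $H$.
\item[$(ii)$] If $\xi=0$, then $\cR(\mu)\ge c\,n^{-\alpha^\star}(\log n)^{-2d-2}$ for every $\ell$, where $c$ also depends on $\mu$ and $d$.
\end{enumerate}
\end{theo}

Here the exponent is exact for each design separately. In particular, the case $m=S$ shows that it equals $\alpha_S$ whenever $\bX_{\cS}$ has a density, even one that vanishes or is unbounded. The theorem also has a consequence for the original setting of \cite{Biau}, because redundancy can be created on purpose.

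\begin{cor}\label{append}
Suppose that $\bX$ is uniform, or only that $\bX_{\cS}$ has a density. Append the feature $S^{-1}\sum_{j\in\cS}X^{(j)}$, and let $p$ be uniform on this feature and the $S$ strong ones. At a suitable depth, the risk over $\mathcal F(\mu)$ is $\mathcal O(n^{-\alpha^\star(S,S+1)})$, and
$$\alpha^\star(S,S+1)>\alpha_S\quad\mbox{for every }S\ge2.$$
With $S$ suitable convex combinations appended instead of one, the exponent is $\alpha^\star(S,2S)\ge(2-\mathrm o(1))/S$ as $S\to\infty$.
\end{cor}

For comparison, $\alpha_S\sim1/(S\log2)\approx1.44/S$, and the minimax exponent is $2/(S+2)$. The idea of splitting on linear combinations of features goes back to \cite{Bre01}.

\section{Discussion}

The upper bounds above require $p$ to concentrate on $\cS$, and the depth to be chosen from $m$ and $S$. In \cite{Biau}, it is argued informally that a second sample can provide such tuning. We give a procedure for which this can be proved, with no condition on signal strength and only two moments for the noise. It is a penalized form of the min-max rule of Audibert and Catoni \cite{AC}, built on the function $\psi(t)=\mathrm{sign}(t)\log(1+|t|+t^2/2)$ of Catoni \cite{Cat}.
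\medskip

Assume that the bounds $B$ and $\sigma$ are known, and let $(\bX_i',Y_i')_{i\le n}$ be an independent copy of $\mathcal D_n$. Set $\lambda=1/(8\sigma^2+32B^2)$.
\begin{enumerate}
\item For each nonempty $J\subset\{1,\dots,d\}$ and each $1\le\ell\le\lceil2|J|\log n\rceil$, fit on $\mathcal D_n$ the forest of depth $\ell$ with $p$ uniform on $J$, and truncate it to $[-B,B]$. Give this candidate $f$ the penalty $\pen(f)=(|J|\log(2d)+\ell)/(n\lambda)$.
\item For each pair of candidates, compute
\begin{align*}
T(f,g)={}&\frac1{n\lambda}\sum_{i=1}^n\psi\Big(\lambda\big[(Y_i'-f(\bX_i'))^2-(Y_i'-g(\bX_i'))^2\big]\Big)\\
&+\pen(f)-\pen(g).
\end{align*}
\item Let $\hat r_n$ be a candidate $f$ minimizing $\max_gT(f,g)$.
\end{enumerate}

\begin{theo}\label{adapt}
For all $d,\cS,L,m,D$, all $\mu\in\mathcal M(m,D)$ and all laws in $\mathcal F(\mu)$,
$$\E[\hat r_n(\bX)-r(\bX)]^2\le C\left(n^{-\alpha(m,S)}+\frac{\log d}n\right),$$
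where $C$ also depends on $m$ and $D$. If $\mu$ is in general position of dimension $m$, the same holds with $\alpha^\star(m,S)$ and a constant depending on $H$.
\end{theo}

The ambient dimension, which is fixed in \cite{Biau}, may thus grow like $\exp(n^{1-\alpha})$ without affecting the rate $n^{-\alpha}$. The proof does not use the way the candidates are built, so it applies equally to the forests of Corollary \ref{append}.
\medskip

The search over $J$ is exhaustive, so Theorem \ref{adapt} makes no claim of computational efficiency and does not address greedy CART splits. We have also not determined the logarithmic factors in Theorem \ref{main} for $m<S$, nor those in Theorem \ref{generic}. Finally, our lower bounds concern the centered forest only. Its exponents are in general below the minimax value $2/(m+2)$, which other partitions attain.

\section{A small numerical study}

The values below are evaluations of the formulas of Section 2, not simulations. As $\Lambda$ is convex, the maximum defining $\Phi(b)$ is at $u=1/2$ whenever $\Lambda'(1/2)\le2(b+\Lambda(1/2))$, which is the case for all entries. The first table concerns strong features of intrinsic dimension two.
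\begin{center}
\begin{tabular}{l|ccccc}
$S$&2&3&5&10&20\\\hline
Biau \cite{Biau}, uniform design&0.351&0.265&0.178&0.098&0.051\\
Klusowski \cite{Klu}, uniform design&0.454&0.345&0.233&0.129&0.068\\
$\alpha(2,S)$&0.454&0.428&0.407&0.392&0.384\\
$\alpha^\star(2,S)$&0.454&0.471&0.470&0.465&0.460
\end{tabular}
\end{center}
The second shows the effect of one appended feature under the uniform design.
\begin{center}
\begin{tabular}{l|cccc}
$S$&2&3&4&5\\\hline
$\alpha_S$&0.454&0.345&0.278&0.233\\
$\alpha^\star(S,S+1)$&0.471&0.369&0.303&0.257\\
$2/(S+2)$&0.500&0.400&0.333&0.286
\end{tabular}
\end{center}

\section{Proofs}

We write $\pi_k=\mathbb P(K=k)$ and $\theta=\min(L,B)$, and denote by $k_{(1)}\ge\dots\ge k_{(S)}$ the strong entries of $k$ in decreasing order. A cell is \emph{charged} if it has positive mass. Let $N_k(\bx)$ be the number of $\bX_i$ in $A_k(\bx)$ and, with $0/0=0$, put
$$W_i(\bx)=\sum_k\pi_k\frac{\mathbf 1_{[\bX_i\in A_k(\bx)]}}{N_k(\bx)}\quad(1\le i\le n),\qquad W_0(\bx)=\sum_k\pi_k\mathbf 1_{[N_k(\bx)=0]}.$$
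We abbreviate $W_i(\bX)$ to $W_i$. Two facts are used throughout.

\begin{fact}\label{F1}
We have $\bar r_n(\bX)=\sum_{i\ge1}W_iY_i$, $\sum_{i\ge0}W_i=1$ and $\E W_0^2=\cE$. Since the errors are independent and centered given the inputs,
\begin{align*}
\E[\bar r_n(\bX)-r(\bX)]^2={}&\E\sum_{i\ge1}W_i^2\,\mathbb V[Y_i|\bX_i]\\
&+\E\Big[\sum_{i\ge1}W_i\big(r(\bX_i)-r(\bX)\big)-W_0r(\bX)\Big]^2.
\end{align*}
\end{fact}

\begin{fact}\label{F2}
Let $v_k=\sum_{Q\in\mathcal P_k}\mu(Q)/(1+n\mu(Q))$. Then $v_k\le\min(1,\mathcal N_k/n)$ and
$$\max(\cV,\cE)\le\big(\E\sqrt{v_K}\big)^2,\qquad\cV+\cE\ge\tfrac13\max_k\pi_k^2v_k.$$
\end{fact}

To check Fact \ref{F2}, put $t=n\mu(A)$ and $t'=n\mu(A')$. Since $n\mu(A\cap A')\le\sqrt{tt'}$ and $(1-\mu(A\cup A'))^n\le e^{-(t+t')/2}$, the integrands of $\cV$ and $\cE$ are both at most $(1+t)^{-1/2}(1+t')^{-1/2}$. The Cauchy-Schwarz inequality in $\bX$ gives the upper bound. On the event $K=K'=k$, the integrands add up to $t/(1+t)^2+(1-t/n)^n$. This is at least $1/(3(1+t))$, by the first term if $t\ge1/2$ and by the second otherwise.

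\subsection{Proof of Proposition \ref{upper}}

As in \cite{Biau}, we expand squares with two independent trees. If $Z$ and $Z'$ count the points among $\bX_2,\dots,\bX_n$ lying in $A$ and $A'$, then
$$\E\sum_{i\ge1}W_i^2=\E\left[\frac{n\mu(A\cap A')}{(1+Z)(1+Z')}\right].$$
Condition on $\bX,K,K'$. With $t=n\mu(A)$, Lemma \ref{binom} bounds the mean of $(1+Z)^{-2}$ by $\min(1,2/t^2)\le6/(1+t)^2$, and similarly for $Z'$. The Cauchy-Schwarz inequality gives the right half of
\begin{equation}\label{var}
\cV\le\E\sum_{i\ge1}W_i^2\le6\cV.
\end{equation}
The left half is Jensen's inequality for the convex function $(z,z')\mapsto1/((1+z)(1+z'))$.

Next, fix $\bx$ and let $g_i=\|\bX_i-\bx\|_{\cS}\le\sqrt S$. For two shapes $k,k'$, let $Z,Z'$ now count the points among $\bX_3,\dots,\bX_n$ in $Q=A_k(\bx)$ and $Q'=A_{k'}(\bx)$. Then
\begin{align*}
\E\left[\frac{g_1\mathbf 1_{[\bX_1\in Q]}\,g_2\mathbf 1_{[\bX_2\in Q']}}{N_k(\bx)N_{k'}(\bx)}\right]
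&\le\mu(Q)\mu(Q')w_k(\bx)w_{k'}(\bx)\,\E\frac1{(1+Z)(1+Z')}\\
&\le\frac{2w_k(\bx)w_{k'}(\bx)}{n(n-1)},
\end{align*}
again by the Cauchy-Schwarz inequality and Lemma \ref{binom}. Average over $k,k',\bx$, sum over the $n(n-1)$ ordered pairs of distinct indices, and use (\ref{var}) for the diagonal terms. This yields
$$\E\Big[\sum_{i\ge1}W_i\|\bX_i-\bX\|_{\cS}\Big]^2\le2\cB+6S\cV.$$
By Fact \ref{F1}, the risk is at most $6\sigma^2\cV+2L^2(2\cB+6S\cV)+2B^2\cE$.

\subsection{Proof of Proposition \ref{lower}}

Take $Y=B\pm\sigma$, with an independent symmetric sign. Fact \ref{F1} gives
$$\cR(\mu)\ge\sigma^2\E\sum_{i\ge1}W_i^2+B^2\E W_0^2.$$
With (\ref{var}), this proves the first claim. It also shows that $\cR(\mu)\ge c/n$, because $\sum_{i\ge0}W_i^2\ge1/(n+1)$.

For the second claim, fix $j\in\cS$ and put $\delta_i=X_i^{(j)}-X^{(j)}$. For $t\ge1$, the noiseless models with regression functions $(\theta/t)\cos(tx^{(j)})$ and $(\theta/t)\sin(tx^{(j)})$ belong to $\mathcal F(\mu)$. Their squared errors at $\bX$ add up to
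$$\frac{\theta^2}{t^2}\Big|1-\sum_{i\ge1}W_ie^{\mathrm it\delta_i}\Big|^2\ge\frac{\theta^2}{t^2}G_t^2,\qquad G_t=W_0+\sum_{i\ge1}W_i(1-\cos t\delta_i).$$
Hence $\|G_t\|_2\le t\sqrt{2\cR(\mu)}/\theta$, the norm being taken over $\bX$ and the sample. For $|\delta|\le1$,
$$\int_1^n\frac{1-\cos t\delta}{t^2}\,\mathrm dt\ge\frac\pi2|\delta|-\frac{\delta^2}2-\frac2n\ge|\delta|-\frac2n.$$
Therefore $W_0+\sum_{i\ge1}W_i|\delta_i|\le2/n+\int_1^nG_t\,t^{-2}\mathrm dt$. Summing over $j\in\cS$ and applying Minkowski's inequality, we get
$$\Big\|SW_0+\sum_{i\ge1}W_i\|\bX_i-\bX\|_{\cS}\Big\|_2\le\frac{2S}n+\frac S\theta\sqrt{2\cR(\mu)}\,\log n\le C\sqrt{\cR(\mu)}\,\log n.$$
Given $\bX=\bx$, the variable on the left has mean
$$\sum_k\pi_k\big[S\,\mathbb P(N_k(\bx)=0)+w_k(\bx)\,\mathbb P(N_k(\bx)>0)\big]\ge\E\,w_K(\bx).$$
Its norm is thus at least $\sqrt{\cB}$, by Jensen's inequality.

\subsection{Proof of Theorem \ref{main}}

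Let $\mathcal A$ be the set of vectors $a\in[0,1]^d$ whose weak entries equal $1$ and whose strong entries are a permutation of the numbers $\min(1,(m-j+1)_+)$, $1\le j\le S$. Then $|\mathcal A|\le S!$. Each $a\in\mathcal A$ has at most one non-integer entry and satisfies
$$\sum_{j\in\cS}a_j=m,\qquad\frac1S\sum_{j\in\cS}2^{ua_j}=e^{\Lambda(u)}.$$
Let $\eta=\sum_{j\notin\cS}p_j$, and note that $\eta\le\xi$.
\medskip

\noindent{\bf Statement $(i)$.} Following \cite{Klu}, we average the side lengths before squaring. As $w_k\le\sum_{j\in\cS}2^{-k_j}$,
$$\sqrt{\cB}\le\sum_{j\in\cS}(1-p_j/2)^\ell\le Se^{\xi\ell}e^{-\beta\ell}.$$
To count the charged cells of $\mathcal P_k$, take $i=k_{(\lceil m\rceil)}$. The strong projection of such a cell meets one of the at most $D2^{mi}$ charged cubes of side $2^{-i}$. Each cube meets $2^{\sum_{j\in\cS}(k_j-i)_+}$ projections, and each projection comes from $2^{\sum_{j\notin\cS}k_j}$ cells. Now
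$$mi+\sum_{j\in\cS}(k_j-i)_+=\sum_{j<\lceil m\rceil}k_{(j)}+(m-\lceil m\rceil+1)k_{(\lceil m\rceil)},$$
so that $\mathcal N_k\le D\max_{a\in\mathcal A}2^{\langle a,k\rangle}$. For $u\in[0,1/2]$, Fact \ref{F2} gives $\sqrt{v_k}\le(\mathcal N_k/n)^u$. Also,
$$\sum_jp_j2^{ua_j}\le(1+\xi)e^{\Lambda(u)}+2\eta\le e^{3\xi+\Lambda(u)}.$$
Since $\E2^{u\langle a,K\rangle}=(\sum_jp_j2^{ua_j})^\ell$, we obtain
\begin{equation}\label{VE}
\cV+\cE\le2(S!)^2e^{6\xi\ell}(D/n)^{2u}e^{2\Lambda(u)\ell}.
\end{equation}
Proposition \ref{upper} gives the stated inequality. If $u$ attains the maximum in $\Phi(\beta)$, then $e^{-2\beta\ell}$ and $n^{-2u}e^{2\Lambda(u)\ell}$ both equal $n^{-\alpha}$ at $\ell=\alpha\log n/(2\beta)$. Rounding $\ell$ up costs a constant factor.
\medskip

\noindent{\bf Statement $(ii)$.} For $t\in[0,1]$, let $I_t=\{i\ge1:\lfloor ti\rfloor>\lfloor t(i-1)\rfloor\}$, and let $\nu_t$ be the law of $\sum_{i\in I_t}\varepsilon_i2^{-i}$, where the $\varepsilon_i$ are independent fair bits. It charges exactly $2^{\lfloor ti\rfloor}$ dyadic intervals of length $2^{-i}$, all equally.

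Suppose first that $\ell\le\alpha\log n/(2\beta)$. Choose $j\in\cS$ with $p_j\le1/S$. Let $X^{(j)}\sim\nu_t$ with $t=\min(1,m)$, and set the other coordinates to $0$. This design is in $\mathcal M(m,1)$. For any $k$, there is $i\in I_t$ with $k_j<i\le k_j+\lceil1/t\rceil$. Flipping $\varepsilon_i$ preserves the conditional law in each charged cell and moves each point by $2^{-i}$, whence $w_k\ge2^{-i-1}$. Therefore
$$\sqrt{\cB}\ge c\,\E2^{-K_j}\ge ce^{-\beta\ell}\ge cn^{-\alpha/2},$$
and Proposition \ref{lower} applies.

Suppose next that $\ell>\alpha\log n/(2\beta)$. Choose $a\in\mathcal A$ with its strong entries ordered like those of $p$, and take $\mu=\bigotimes_j\nu_{a_j}\in\mathcal M(m,1)$. Every cell of $\mathcal P_k$ has mass at most $2\cdot2^{-\langle a,k\rangle}$. By Chebyshev's sum inequality, for $u\ge0$,
$$\sum_jp_j2^{ua_j}\ge(1-\eta)e^{\Lambda(u)}+\eta2^u\ge e^{\Lambda(u)}.$$
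Lemma \ref{tilt} with $b=\beta$ and Proposition \ref{lower} complete the proof.

\subsection{Proof of Theorem \ref{exact}}

The upper bound is Theorem \ref{main}$(i)$ with $m=S$, $D=1$ and $u\in\{0,1/2\}$. For the lower bound we may assume $d=S$, since weak coordinates are never cut. We may also assume $\ell\ge\ell_0$, for a constant $\ell_0=\ell_0(S)$. Indeed, a shallower forest is constant on dyadic cubes of side $2^{-\ell_0}$, so its risk for the uniform design and $r(\bx)=\theta x^{(1)}$ is at least $\theta^24^{-\ell_0}/12$.

We shall build a design on which, at a given point, the biases of all the trees have the same sign. It uses algebraic lattices, whose good distribution in boxes is familiar from numerical integration (Frolov \cite{Fro}).
\medskip

\noindent{\bf Step 1: two lattices.} Fix a totally real number field of degree $S$. Its real embeddings identify its ring of integers $\mathfrak O$ with a full lattice in $\mathbb R^S$. The norm $\mathrm{Nm}(z)=z_1\cdots z_S$ is a nonzero integer for $z\in\mathfrak O\setminus\{0\}$. We use the following case of a theorem of Chevalley \cite[Th\'eor\`eme 1]{Che}: \emph{in any number field, there is a positive integer $q$ such that every unit congruent to $1$ modulo $q$ is the square of a unit.} Passing to a multiple, we take $q>4^S$.

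Let $U$ be the group of units congruent to $1$ modulo $q$. Its elements are squares, so all their coordinates are positive. It has finite index in the unit group. By Dirichlet's unit theorem, the vectors $(\log_2z_j)_{j\le S}$, $z\in U$, therefore form a full lattice in the hyperplane of zero-sum vectors.

Let $s=2^{-\ell/S}/4$ and, for $\tau\in\mathbb R^S$,
$$\Gamma_0=(\tau+sq\mathfrak O)\cap[0,1)^S,\qquad\Gamma_1=(\tau+s(1+q\mathfrak O))\cap[0,1)^S.$$
Two distinct points of $\Gamma_0\cup\Gamma_1$ in a common dyadic cell of volume $2^{-\ell}$ differ by $sz$, with $z\in\mathfrak O$ and $0<|\mathrm{Nm}(z)|<4^S$. This is impossible for $z\in q\mathfrak O$. For $z\in1+q\mathfrak O$, we have $\mathrm{Nm}(z)\equiv1$ modulo $q$, which forces $\mathrm{Nm}(z)=1$ and so $z\in U$. Hence each such cell contains at most one point of $\Gamma_0$ and at most one of $\Gamma_1$. When it contains both, the second minus the first lies in $sU$. In particular, $|\Gamma_0|,|\Gamma_1|\le2^\ell$.

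Define on $[0,1)^S$ the nonnegative function
$$g(\bx)=\frac s2\sum_k\pi_k\sum_{z\in U}z_1\mathbf 1_{[\bx+sz\in A_k(\bx)\cap[0,1)^S]},$$
which does not depend on $\tau$. If $\mu$ is uniform on $\Gamma_0\cup\Gamma_1$ and $\bx\in\Gamma_0$, the above description of the cells shows that
\begin{equation}\label{shift}
\sum_k\pi_k\,\E[X^{(1)}|\bX\in A_k(\bx)]-x^{(1)}=g(\bx)\le\E2^{-K_1}=e^{-\beta\ell}.
\end{equation}

\noindent{\bf Step 2: the integral of $g$.} For $z\in U$, let $y(z)=(\ell/S-\log_2z_j)_{j\le S}$. Let $G$ be the set of $k\in\mathbb Z^S$ with sum $\ell$ such that $\|k-y(z)\|_\infty\le1$ for some $z\in U$. For such a pair, $sz_j2^{k_j}\in[1/8,1/2]$ for all $j$. If $\pi_k>0$, the corresponding indicator in $g$ thus has Lebesgue integral at least $2^{-S}$. Consequently,
$$\int g(\bx)\,\mathrm d\bx\ge2^{-S-4}\sum_{k\in G}\pi_k2^{-k_1}=2^{-S-4}e^{-\beta\ell}\,\tilde\pi(G),$$
where $\tilde\pi$ is the multinomial law with parameters $\ell$ and $\tilde p=(1,2,\dots,2)/(2S-1)$.

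The points $y(z)$ form a translate of a fixed full lattice in the hyperplane of vectors with sum $\ell$, and each of them can be rounded to a point of $G$. So there is a finite set $\mathcal T$ of zero-sum integer vectors, independent of $\ell$, such that the sets $G+t$, $t\in\mathcal T$, cover all integer vectors with sum $\ell$. For one of them, $\tilde\pi(G+t)\ge1/|\mathcal T|$. On the other hand, for each $t\in\mathcal T$,
$$\frac{\tilde\pi_{k-t}}{\tilde\pi_k}=\prod_j\frac{k_j!}{(k_j-t_j)!\,(\ell\tilde p_j)^{t_j}}\to1\quad\mbox{as }\ell\to\infty\mbox{ and }k/\ell\to\tilde p.$$
By the law of large numbers, for $\ell\ge\ell_0$ all these ratios exceed $1/2$ outside a set of $\tilde\pi$-probability at most $1/(2|\mathcal T|)$. Thus $\tilde\pi(G)\ge1/(4|\mathcal T|)$, and $\int g\ge ce^{-\beta\ell}$.
\medskip

\noindent{\bf Step 3: the risk.} A fundamental domain of $sq\mathfrak O$ has volume equal to a constant times $2^{-\ell}$. Averaging over $\tau$ in this domain, we find a shift for which
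$$\sum_{\bx\in\Gamma_0}g(\bx)\ge c\,2^\ell e^{-\beta\ell}.$$
Fix this shift and let $\mu$ be uniform on $\Gamma_0\cup\Gamma_1$. Then $\int_{\Gamma_0}g\,\mathrm d\mu\ge ce^{-\beta\ell}$ and, by (\ref{shift}), $|\Gamma_0|\ge c2^\ell$.

Take $Y=\theta X^{(1)}$. Given that its leaf is nonempty, a tree is unbiased for the mean of $Y$ in that leaf. So (\ref{shift}) gives $\E\bar r_n(\bx)-r(\bx)\ge\theta(g(\bx)-\E W_0(\bx))$ on $\Gamma_0$. Integrating over $\Gamma_0$, we get
$$\sqrt{\cR(\mu)}\ge\theta\big(ce^{-\beta\ell}-\sqrt{\cE}\big).$$
Since $B^2\cE\le\cR(\mu)$, it follows that $\cR(\mu)\ge ce^{-2\beta\ell}$.

Finally, let $t=n/|\Gamma_0\cup\Gamma_1|\le Cn2^{-\ell}$. The cells $A$ and $A'$ share an atom and contain at most two atoms each. Hence $\cV\ge t/(1+2t)^2$ and $\cE\ge1-3t$. Proposition \ref{lower} yields $\cR(\mu)\ge c\min(1,1/t)\ge c\min(1,2^\ell/n)$.

\subsection{Proof of Theorem \ref{generic}}

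\noindent{\bf Statement $(i)$.} Let $J\subset\cS$ have size $m$. The part of the support above a cube of side $2^{-i}$ in $[0,1]^J$ has diameter at most $H\sqrt m\,2^{-i}$ for $\|\cdot\|_{\cS}$. Hence $\mu\in\mathcal M(m,D)$ with $D=(H\sqrt m+2)^S$, and (\ref{VE}) holds.

Taking for $J$ the $m$ strong coordinates that are cut most often, we also get $w_k\le H\sqrt m\,2^{-k_{(m)}}$. Write $k(I)=\sum_{j\in I}k_j$. As $k_{(m)}$ is the largest of the $R$ smallest strong entries, $k_{(m)}\ge k(I)/R$ for some $I\subset\cS$ of size $R$. For each $I$ of this size,
$$\E2^{-K(I)/R}=\Big(1-(1-2^{-1/R})\sum_{j\in I}p_j\Big)^\ell\le e^{\xi\ell}e^{-\beta^\star\ell},$$
with equality when $\xi=0$. Summing over $I$ gives $\cB\le CH^2e^{2\xi\ell}e^{-2\beta^\star\ell}$. We conclude as in Theorem \ref{main}$(i)$, with $\beta^\star$ in place of $\beta$.
\medskip

\noindent{\bf Statement $(ii)$.} By absolute continuity, there is $\varepsilon\in(0,1)$ such that $\mathbb P(\bX_J\in E)\le1/6$ whenever $J\subset\cS$ has size $m$ and $E\subset[0,1]^J$ has Lebesgue measure at most $\varepsilon$.

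Suppose that $\ell\ge\alpha^\star\log n/(2\beta^\star)$. Let $a$ be the indicator vector of one such $J$, so that $\sum_jp_j2^{ua_j}=e^{\Lambda(u)}$. In the projection of $\mathcal P_k$ on $J$, the cells of mass larger than $\varepsilon^{-1}2^{-\langle a,k\rangle}$ have total volume at most $\varepsilon$, hence total mass at most $1/6$. Lemma \ref{tilt} applies with $M=1/\varepsilon$ and $b=\beta^\star$, and Proposition \ref{lower} gives the claim.

Suppose now that $\ell<\alpha^\star\log n/(2\beta^\star)$. Fix $k$ with $\pi_k>0$, so that its weak entries vanish. Let $J$ index its $m$ largest strong entries, let $j\in J$ satisfy $k_j=k_{(m)}$, and put $h=2^{-k_{(m)}}$. The sides outside $J$ have length at least $h$. By the diameter bound above, at most $D$ charged cells of $\mathcal P_k$ share a given projection on $J$.

Divide each charged cell along coordinate $j$ into $N=\lceil D/\varepsilon\rceil$ equal slabs, select one of largest mass, and let $E$ be the union of the selected slabs. The projection of $E$ on $J$ has volume at most $D/N\le\varepsilon$, so $\mu(E)\le1/6$. For any $\bx$, the set $\{\by:|y^{(j)}-x^{(j)}|\le h/N\}$ meets at most three slabs of $A_k(\bx)$. Therefore
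$$\int w_k\,\mathrm d\mu\ge\frac hN\big(1-3\mu(E)\big)\ge\frac h{2N},\qquad\mbox{and so}\qquad\sqrt{\cB}\ge\frac{\E2^{-K_{(m)}}}{2N}.$$
Fix $I\subset\cS$ of size $R$. The law $\tilde\pi_k=\pi_k2^{-k(I)/R}e^{\beta^\star\ell}$ is multinomial, with equal positive probabilities on $I$. If $\kappa$ is a mode, Lemma \ref{mode} shows that its entries in $I$ differ by at most one. Thus $\kappa_{(m)}\le\max_{j\in I}\kappa_j\le\kappa(I)/R+1$, and
$$\E2^{-K_{(m)}}\ge\tfrac12\tilde\pi_\kappa e^{-\beta^\star\ell}\ge\tfrac12(\ell+1)^{-d}n^{-\alpha^\star/2}.$$
Since $\ell\le C\log n$, Proposition \ref{lower} finishes the proof.

\subsection{Proof of Corollary \ref{append}}

Append the entries of $F\bX_{\cS}$, where the rows of $F$ are probability vectors and no square minor of $F$ vanishes. For one feature, take $F=(1/S,\dots,1/S)$. For $S$ features, normalize the rows of the Cauchy matrix $(1/(i+j))_{i,j\le S}$. Declare the new features strong. Any $S$ of the strong features are then an invertible linear image of $\bX_{\cS}$. The enlarged design is therefore in general position of dimension $S$, and Theorem \ref{generic}$(i)$ applies.

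With one new feature, the choice $u=1/2$ gives $\alpha^\star(S,S+1)\ge b/(b+l)$, where
$$b=-\log\Big(1-\frac{2-\sqrt2}{S+1}\Big),\qquad l=\log\frac{\sqrt2S+1}{S+1}<\frac{\log2}2.$$
For $S\ge6$ we have $(2-\sqrt2)/(S+1)>1/(2S)$, whence $b/(b+l)>\alpha_S$. For $2\le S\le5$, the two numbers are compared in the second table of Section 4.

With $S$ new features, we have $R=S+1$ and $2S\beta^\star\ge\gamma$, where $\gamma=R(1-2^{-1/R})\to\log2$. By (\ref{Lam}), with $u=S^{-1/2}$ and $S\ge4$,
$$\alpha^\star(S,2S)\ge\frac{2u\gamma}{\gamma+S(2^u-1)}=\frac{2-\mathrm o(1)}S.$$

\subsection{Proof of Theorem \ref{adapt}}

Condition on $\mathcal D_n$ and let $\Delta_f=\int(f-r)^2\mathrm d\mu$. For two candidates, the variable $\zeta=(Y-f(\bX))^2-(Y-g(\bX))^2$ satisfies
$$\E\zeta=\Delta_f-\Delta_g,\qquad\E\zeta^2\le(4\sigma^2+16B^2)\int(f-g)^2\mathrm d\mu\le\frac{\Delta_f+\Delta_g}\lambda.$$
As $e^{\psi(t)}\le1+t+t^2/2$ for all real $t$, we have $\E e^{\psi(\lambda\zeta)}\le\exp(\lambda(3\Delta_f-\Delta_g)/2)$. Put
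$$Z=\max_{f,g}\Big[T(f,g)-\tfrac32\Delta_f+\tfrac12\Delta_g-2\,\pen(f)\Big].$$
Then $\E e^{n\lambda Z}\le(\sum_fe^{-n\lambda\,\pen(f)})^2\le1$, and so $\E Z\le0$. For any candidate $f$, the antisymmetry of $T$ and the definition of $\hat r_n$ give
\begin{align*}
\tfrac12\Delta_{\hat r_n}&\le\tfrac32\Delta_f+2\,\pen(f)+Z+T(\hat r_n,f)\\
&\le\tfrac32\Delta_f+2\,\pen(f)+Z+\max_gT(f,g)\\
&\le3\Delta_f+4\,\pen(f)+2Z.
\end{align*}
Taking expectations over both samples, $\E\Delta_{\hat r_n}\le6\,\E\Delta_f+8\,\pen(f)$.

Choose $J=\cS$, so that $\xi=0$, and the depth of Theorem \ref{main}$(i)$ or Theorem \ref{generic}$(i)$. This depth is at most $\lceil S\log n\rceil$, since both exponents are less than $1$ and $\beta^\star\ge\beta\ge1/(2S)$. Truncation does not increase the risk, and $\pen(f)\le C(\log d+\log n)/n$. The term $(\log n)/n$ is absorbed by the rate.

\subsection{Some technical results}

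The first lemma is a variant of \cite[Lemma 4.1]{GKKW} and \cite[Lemma 5.1]{Biau}. The second is classical, and the third rests on Cram\'er's exponential change of measure.

\begin{lem}\label{binom}
If $Z$ is binomial with parameters $N\ge0$ and $q>0$, then
$$\E(1+Z)^{-2}\le\frac2{(N+1)(N+2)q^2}.$$
\end{lem}
{\bf Proof of Lemma \ref{binom}}\quad We have
$$\frac1{(j+1)^2}\binom Nj\le\frac2{(j+1)(j+2)}\binom Nj=\frac2{(N+1)(N+2)}\binom{N+2}{j+2}.$$
Multiply by $q^j(1-q)^{N-j}$ and sum over $j$.\fin

\begin{lem}\label{mode}
Let $\kappa$ be a mode of the multinomial law with parameters $\ell$ and $q=(q_1,\dots,q_d)$. Then $\kappa$ has probability at least $(\ell+1)^{-d}$, and $\kappa_iq_j\le(\kappa_j+1)q_i$ for all $i,j$. Moreover, $|\langle a,\kappa-\ell q\rangle|\le d$ for all $a\in[0,1]^d$.
\end{lem}
{\bf Proof of Lemma \ref{mode}}\quad There are at most $(\ell+1)^d$ possible values. The second claim is trivial if $i=j$ or $\kappa_i=0$. Otherwise, it says that moving one unit from $i$ to $j$ does not increase the probability. Summing it over $i$ gives $\ell q_j-\kappa_j\le1$. The entries of $\ell q-\kappa$ sum to zero, so their positive parts and their negative parts each sum to at most $d$.\fin

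\begin{lem}\label{tilt}
Let $a\in[0,1]^d$ and $M\ge1$. Assume that $\sum_jp_j2^{ua_j}\ge e^{\Lambda(u)}$ for $u\in[0,1/2]$ and that, for every $k$,
$$\mu\big\{\bx:\mu(A_k(\bx))\le M2^{-\langle a,k\rangle}\big\}\ge1/2.$$
If $b>0$ and $\ell\ge\Phi(b)\log n/(2b)$, then
$$\cV+\cE\ge c\,n^{-\Phi(b)}(\log n)^{-2d},$$
where $c$ depends only on $m,S,d,M$.
\end{lem}
{\bf Proof of Lemma \ref{tilt}}\quad The first assumption is an equality at $u=0$, and comparing derivatives there gives $\langle a,p\rangle\ge m/S$. Thus $\langle a,K\rangle$ has mean at least $\ell m/S$, and its variance is at most its mean. If $\ell m/S\ge\max(8,2\log_2(2Mn))$, Chebyshev's inequality shows that $2^{\langle a,K\rangle}\ge2Mn$ with probability at least $1/2$. Then $\mathbb P(\mu(A)\le1/(2n))\ge1/4$, so that $\E W_0\ge1/8$ and $\cE\ge1/64$. We may therefore assume that $\ell+1\le C\log n$, with $C$ depending on $m,S,M$.

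Let $Z(k)=\langle a,k\rangle-\log_2n$. The second assumption gives
\begin{equation}\label{vk}
v_k\ge\frac1{2(1+M2^{-Z(k)})}\ge\frac{2^{\min(0,Z(k))}}{4M}.
\end{equation}
Put $\varphi(u)=\E2^{uZ(K)}$. For $u\in[0,1/2]$ we have $\Phi(b)(b+\Lambda(u))\ge2ub$, and hence
$$\log\varphi(u)\ge\ell\Lambda(u)-u\log n\ge\Big(\frac{\Phi(b)\Lambda(u)}{2b}-u\Big)\log n\ge-\frac{\Phi(b)}2\log n.$$
Let $u$ now minimize $\varphi$ on $[0,1/2]$. The law $\tilde\pi_k=\pi_k2^{uZ(k)}/\varphi(u)$ is multinomial, and the mean $\bar z$ of $Z$ under it has the sign of $\varphi'(u)$. So $\bar z=0$ if $0<u<1/2$, $\bar z\ge0$ if $u=0$, and $\bar z\le0$ if $u=1/2$. In each case, the $\frac12$-Lipschitz function $h(z)=\frac12\min(0,z)-uz$ vanishes at $\bar z$. For a mode $\kappa$ of $\tilde\pi$, Lemma \ref{mode} gives $|Z(\kappa)-\bar z|\le d$, and therefore
$$\pi_\kappa2^{\min(0,Z(\kappa))/2}=\tilde\pi_\kappa\,\varphi(u)\,2^{h(Z(\kappa))}\ge(\ell+1)^{-d}\,n^{-\Phi(b)/2}\,2^{-d/2}.$$
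The conclusion follows from (\ref{vk}) and Fact \ref{F2}.\fin

\end{document}
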